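\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large Uniform Wasserstein quantisation with a relocation budget}
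\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Gw\'o\'zd\'z solved Steinerberger's transport problem by giving, for every
\(d\ge2\), a sequence in \([0,1]^d\) whose prefixes all approximate Lebesgue
measure in \(W_p\) at the optimal order \(N^{-1/d}\). We study how far the
constant can be improved when \(1\le p<\infty\). Let \(q\) be the best constant
for equal-weight point sets chosen separately for each \(N\). Suppose instead
that points are inserted one at a time, and that on average \(k\) earlier points
may be relocated per insertion. Write \((1+\gamma(k))q\) for the best asymptotic
constant under this rule. For \(d\ge3\) and \(k\ge2\), we prove
\[
k^{-2}(\log k)^{-3d}\ \lesssim_{p,d}\ \gamma(k)\ \lesssim_{p,d}\ k^{-2}(\log k)^{12}.
\]
For \(d=2\), we prove the same lower bound and the upper bound
\(k^{-6/5}(\log k)^{12}\). Thus no finite budget attains \(q\). The lower bound
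comes from a rigidity theorem for transport partitions, which also shows that
optimal sets with \(N\) and \(N+1\) points differ in at least
\(c_{p,d}N/(\log N)^d\) points. Neither bound requires any knowledge of \(q\) or
of the structure of the optimisers.
\end{abstract}

\medskip
\noindent\textbf{2020 Mathematics Subject Classification.} 49Q22, 41A25, 11K38.\\
\textbf{Keywords.} Wasserstein distance, equal-weight quantisation, transport partitions, rigidity, recourse.

\section{Introduction}

\subsection{The constant in Steinerberger's problem}
Throughout, \(d\ge2\) and \(1\le p<\infty\). Let \(\lambda_d\) be Lebesgue
measure on \(Q:=[0,1]^d\), and let \(W_p\) be the Wasserstein distance for the
Euclidean norm. A \emph{configuration} is a finite nonempty multiset of points.
Cardinalities, differences and sums respect multiplicities. For a configuration
\(X\subset Q\) with \(N\) points, put
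\[
\mu_X:=\frac1N\sum_{x\in X}\delta_x,\qquad
\kappa(X):=N^{1/d}\,W_p(\mu_X,\lambda_d).
\]
Steinerberger \cite[Problem 47]{St} asked whether \(\kappa\) can stay bounded
along the prefixes of one infinite sequence. Gw\'o\'zd\'z
\cite[Corollary 1.4]{Gw} showed that a dyadic digital sequence has
\(\kappa\le6\sqrt d\) on every prefix. The exponent \(1/d\) is optimal, so only
the constant can be improved. The benchmark is
\[
q:=\inf_{N}q_N,\qquad q_N:=\min\{\kappa(X):\#X=N\}.
\]
We have \(0<q\le q_N\le6\sqrt d\) by \cite[Corollary 1.4 and Remark 1.6]{Gw},
and \(q_N\to q\) by \cite[Proposition 6.1]{Qu}.

A sequence never revises a point, whereas the benchmark allows all points to be
revised at every step. We ask how much revision is needed to come within a given
distance of \(q\).

\begin{definition}[Relocation budget]
A \emph{scheme with budget \(k\)} is a family \((X_N)_{N\ge1}\) of
configurations in \(Q\) with \(\#X_N=N\) and
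\[
\limsup_{N\to\infty}\frac1N\sum_{n<N}\#(X_n\setminus X_{n+1})\le k.
\]
Taking the infimum over all such schemes, we define
\[
\gamma(k):=\inf\ \limsup_{N\to\infty}\frac{\kappa(X_N)}{q}-1.
\]
\end{definition}
\noindent The prefixes of a sequence form a scheme with budget \(0\). The result
of \cite{Gw} therefore gives \(\gamma(0)<\infty\).

\subsection{Main results}

\begin{theorem}[Relocation law]\label{thm:main}
Let \(1\le p<\infty\) and \(k\ge2\). If \(d\ge3\), then
\[
\frac{1}{k^2(\log k)^{3d}}\ \lesssim_{p,d}\ \gamma(k)\ \lesssim_{p,d}\ \frac{(\log k)^{12}}{k^2}.
\]
If \(d=2\), the same lower bound holds, and
\(\gamma(k)\lesssim_p k^{-6/5}(\log k)^{12}\).
\end{theorem}

For \(d\ge3\), staying asymptotically within a factor \(1+\varepsilon\) of the
optimum thus takes \(\varepsilon^{-1/2+o(1)}\) relocations per insertion, with
an exponent independent of \(d\) and \(p\).

\begin{corollary}[Obstruction for sequences]
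For \(d\ge2\) and \(1\le p<\infty\), there is \(c_{p,d}>0\) such that every
sequence \((x_n)\subset Q\) satisfies
\(\limsup_N\kappa(\{x_1,\dots,x_N\})\ge(1+c_{p,d})\,q\).
\end{corollary}
\begin{proof}
We have \(\gamma(0)\ge\gamma(2)>0\).
\end{proof}

The lower bound follows from a non-asymptotic inequality for two configurations.

\begin{theorem}[Near-optimal configurations of different sizes]\label{thm:two}
Let \(d\ge2\), \(1\le p<\infty\), \(N<N'\le2N\) and \(0\le\varepsilon\le1\).
Suppose that \(X,X'\subset Q\) have \(N\) and \(N'\) points, and that
\(\kappa(X)\le(1+\varepsilon)q_N\) and \(\kappa(X')\le(1+\varepsilon)q_{N'}\).
With \(\delta:=1-N/N'\), we have
\[
\frac{\#(X\triangle X')}{N}+\frac{\varepsilon}{\delta^2}
\ \gtrsim_{p,d}\ \frac1{(\log(1/\delta))^{d}}.
\]
\end{theorem}

\begin{corollary}[Consecutive optimisers]
Let \(d\ge2\), \(1\le p<\infty\) and \(N\ge2\). If \(X\) and \(X'\) are optimal
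configurations with \(N\) and \(N+1\) points, then
\(\#(X\triangle X')\gtrsim_{p,d}N/(\log N)^d\).
\end{corollary}
\begin{proof}
Take \(\varepsilon=0\) and \(\delta=1/(N+1)\) in Theorem \ref{thm:two}.
\end{proof}

\begin{remark}[Cases left open]
We do not determine the exponent for \(d=2\). Our arguments use the additivity
of the transport cost and do not cover \(p=\infty\).
\end{remark}

\subsection{Related work}
Sharp constants for quantisation with free weights are the subject of Zador's
theorem \cite{GL}. The equal-weight constant \(q\) was studied by Quattrocchi
\cite{Qu}, who showed that the two constants agree in the plane. For \(d\ge3\),
the value of \(q\) is not known in general. Equal-weight sequences of optimal
order were found by Brown--Steinerberger \cite{BS} for \(W_2\) on the torus, and
by Gw\'o\'zd\'z \cite{Gw} for all \(p\) on the cube. With free weights,
Luschgy--Pag\`es \cite{LP} proved that greedy sequences have optimal order and
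asked how they compare with optimal quantisers; their suboptimality is studied
further in \cite{ELP}. That nesting can cost a constant factor goes back to de
Bruijn--Erd\H{o}s \cite{BE}, for gaps on the circle. Relocation budgets appear
in consistent clustering \cite{LV}, where the data change and the aim is a
constant-factor approximation. We know of no earlier estimate of the dependence
of \(\gamma(k)\) on \(k\).

Several tools below are borrowed. We pass to almost minimal configurations as in
Ekeland's variational principle \cite{Ek}, and Lemma \ref{lem:regular} is an
equal-weight counterpart of Gruber's Delone property \cite{Gr}. The construction
uses dyadic branching in the spirit of Kohn--M\"uller \cite{KM}, the binary
counter of Bentley--Saxe \cite{BSa}, and a spanning-tree argument of
Gigante--Leopardi \cite{GiL}. Its last step relies on the rectangle partitions
of \cite{Gw}.

\subsection{Proof strategy}
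Section \ref{sec:lower} treats the lower bounds. Suppose that two optimal
configurations agree in a cube of \(L\) cell widths. The difference of their
Kantorovich potentials solves a discrete Poisson-type equation, whose right-hand
side is the difference \(\delta\) of the cell masses. Since no point gains by
moving, this function also satisfies a Poincar\'e inequality with a constant
independent of \(L\). The two facts together force \(|\delta|\lesssim e^{-cL}\).

Section \ref{sec:upper} treats the upper bound. To raise the density by a
fraction \(t\), we push points in through a branched network of thin tubes, and
leave the other points where they are. If the tubes have relative width
\(\theta\), a budget \(k\) allows \(\theta^{d-1}\approx kt\). Up to logarithms,
the resulting mean square strain is \(k^{-2}\theta^{d-3}\). This explains both
the exponent \(2\) and the condition \(d\ge3\).

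From now on, the constants \(c,C>0\) and those implicit in \(\lesssim\),
\(\gtrsim\) and \(\simeq\) depend only on \(p\) and \(d\). Cubes are
axis-parallel, \(P_t:=[-t,t]^d\), and \(|A|\) is the Lebesgue measure of \(A\).

\section{Rigidity of transport partitions}\label{sec:lower}

\subsection{Potentials and forces}
We work in units in which cells have volume about one. Let \(X\) be a
configuration in a closed cube \(\Omega\), with \emph{cell mass}
\(m:=|\Omega|/\#X\in[\frac12,1]\). Let \(\cE(X)\) be the optimal cost of
transporting Lebesgue measure on \(\Omega\) to \(m\sum_{x\in X}\delta_x\), for
the cost \(|y-x|^p\). If \(\kappa(X)\) is defined by rescaling \(\Omega\) to
\(Q\), then
\begin{equation}\label{eq:scaling}
\cE(X)=|\Omega|\,m^{p/d}\,\kappa(X)^p.
\end{equation}
Competitors may have points outside \(\Omega\), since projection onto \(\Omega\)
does not increase the cost.

For \(x\ne z\), the function \(|y-x|^p-|y-z|^p\) is analytic and nonconstant on
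the connected set \(\R^d\setminus\{x,z\}\), so its level sets are null.
Kantorovich duality therefore gives weights \(w_x\in\R\) and an optimal
partition \((A_x)_{x\in X}\) of \(\Omega\), up to a null set, with \(|A_x|=m\)
and
\[
\phi(y):=\min_{z\in X}\bigl(|y-z|^p+w_z\bigr)=|y-x|^p+w_x\qquad(y\in A_x).
\]
Set \(Ty:=x\) for \(y\in A_x\), and write \(\Gamma(z):=p|z|^{p-2}z\). The
potential \(\phi\) is Lipschitz, and \(\nabla\phi(y)=\Gamma(y-Ty)\) almost
everywhere. We call
\[
F_x:=\int_{A_x}\Gamma(y-x)\dd y
\]
the \emph{force} on \(x\). For every smooth vector field \(v\),
\begin{equation}\label{eq:virial}
\int_\Omega v\cdot\nabla\phi
=\sum_{x\in X}v(x)\cdot F_x+\int_\Omega\bigl(v(y)-v(Ty)\bigr)\cdot\Gamma(y-Ty)\dd y.
\end{equation}

\begin{lemma}[Moving one point]\label{lem:taylor}
If \(A\) is a bounded Borel set with \(|A|\le1\), and \(|h|\le1\), then
\[
\int_A|y-x-h|^p\dd y\le\int_A|y-x|^p\dd y-h\cdot\int_A\Gamma(y-x)\dd y
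+C|h|^2\Bigl(1+\int_A|y-x|^{p-1}\dd y\Bigr).
\]
\end{lemma}
\begin{proof}
For \(z\ne0\), we have \(|z-h|^p\le|z|^p-h\cdot\Gamma(z)+C(1+|z|^{p-2})|h|^2\).
This is Taylor's formula if \(p\ge2\), and it follows from the concavity of
\(s\mapsto s^{p/2}\) if \(p<2\). Now use
\(1+|z|^{p-2}\le2(|z|^{-1}+|z|^{p-1})\). Since \(d\ge2\), we have
\(\int_A|y-x|^{-1}\dd y\lesssim1\).
\end{proof}

\subsection{Almost minimal configurations}
For \(\eta>0\), we call \(X\) \emph{\(\eta\)-minimal} if
\(\cE(X)\le\cE(Y)+\eta\,\#(Y\setminus X)\) whenever \(\#Y=\#X\). An optimal
configuration is \(\eta\)-minimal for every \(\eta\).

\begin{lemma}[Selection]\label{lem:select}
For every \(X\) and \(\eta>0\), there is an \(\eta\)-minimal \(\widetilde X\) of
the same size with
\[
\#(\widetilde X\triangle X)\le\frac2\eta\Bigl(\cE(X)-\min_{\#Y=\#X}\cE(Y)\Bigr).
\]
\end{lemma}
\begin{proof}
Let \(\widetilde X\) minimise the lower semicontinuous function
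\(Y\mapsto\cE(Y)+\eta\,\#(Y\setminus X)\) on \(\Omega^{\#X}\). Comparison with
\(Y=X\) gives the bound. The inequality
\(\#(Y\setminus X)\le\#(Y\setminus\widetilde X)+\#(\widetilde X\setminus X)\)
gives \(\eta\)-minimality.
\end{proof}

\begin{lemma}[Regularity]\label{lem:regular}
There are \(\eta_0\in(0,1]\) and \(R\ge1\), depending only on \(p\) and \(d\),
such that every \(\eta\)-minimal \(X\) with \(\eta\le\eta_0\) satisfies:
\begin{enumerate}
\item[(i)] \(A_x\subset B(x,R)\) for all \(x\in X\), after removal of a null set;
\item[(ii)] \(|F_x|\lesssim\sqrt\eta\) for all \(x\in X\);
\item[(iii)] any two members of \(X\) are at distance at least \(1/R\).
\end{enumerate}
\end{lemma}
\begin{proof}
Let \(r:=\operatorname*{ess\,sup}|y-Ty|\), and remove the null set on which
\(|y-Ty|>r\). Move one point \(x\) by \(\sqrt\eta\) in the direction of \(F_x\).
Lemma \ref{lem:taylor} and \(\eta\)-minimality give
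\begin{equation}\label{eq:force}
|F_x|\lesssim\sqrt\eta\,(1+r^{p-1}).
\end{equation}
Hence (ii) will follow from (i).

To prove (i), assume \(r\ge1\), and choose \(x\in X\) and \(y\in A_x\) with
\(|y-x|\ge r/2\). Since \(\phi(x)\le w_x\), we have
\(\phi(y)-\phi(x)\ge(r/2)^p\). Moreover, \(\phi\) is \(pr^{p-1}\)-Lipschitz on
\(\Omega\). As \(r\le\diam\Omega\), for a small constant \(c\) there are cubes
\(K\ni x\) and \(K+h\ni y\) of side \(cr\) in \(\Omega\). Take a smooth
probability density \(\chi\) supported in \(K\), with \(\chi\lesssim r^{-d}\)
and \(|\nabla\chi|\lesssim r^{-d-1}\), and put
\[
v(z):=h\int_0^1\chi(z-\tau h)\dd\tau.
\]
This field is supported in \(\Omega\cap B(x,2r)\), and satisfies
\(|v|\lesssim r^{1-d}\) and \(|\nabla v|\lesssim r^{-d}\). For \(c\) small enough,
\[
\int v\cdot\nabla\phi=\int\chi(z)\bigl(\phi(z+h)-\phi(z)\bigr)\dd z\gtrsim r^p.
\]
Let \(Z:=X\cap B(x,3r)\), let \(U\subset B(x,4r)\) be the union of its cells,
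and let \(E_Z\) be their total cost. Then \(\#Z\lesssim r^d\). From
\eqref{eq:virial} and \eqref{eq:force}, we obtain
\begin{equation}\label{eq:long}
r^p\lesssim\sqrt\eta\,r^p+r^{-d}E_Z.
\end{equation}
Divide a cube of side \(8r\) containing \(U\) into \(j^d\) equal subcubes, where
\(j:=\lceil\sqrt r\rceil\). In each subcube, cut from \(U\) as many sets of
measure \(m\) as possible. The total remainder has measure below \(j^d\) and
divisible by \(m\); cut it arbitrarily into sets of measure \(m\). Replacing
\(Z\) by one point from each set, we get
\[
E_Z\lesssim r^d(r/j)^p+j^dr^p+\eta r^d\lesssim r^{d+p-1/2}.
\]
Thus \eqref{eq:long} gives \(1\lesssim\sqrt\eta+r^{-1/2}\), which bounds \(r\)
if \(\eta_0\) is small.

For (iii), let two members \(x,z\) be at distance \(s\le1\), and now put
\(U:=A_x\cup A_z\). The two cells cost at least \(\int_U|y-x|^p\dd y-Cs\). The
first component \(\Gamma_1\) of \(\Gamma\) has null level sets, so its
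distribution function on \(B(0,R+1)\) is uniformly continuous. Hence there is
\(c>0\) such that \(|\{\zeta\in B(0,R+1):|\Gamma_1(\zeta)-\alpha|\le c\}|\le\frac12\)
for every \(\alpha\in\R\). Let \(\alpha\) be a median of \(\Gamma_1(y-x)\) on
\(U\). Assign the half of \(U\) above the median to \(x+\tau e_1\), and the other
half to \(x-\tau e_1\). By Lemma \ref{lem:taylor} and \(|U|\ge1\), the new cost
is at most
\[
\int_U|y-x|^p\dd y-\tau\int_U|\Gamma_1(y-x)-\alpha|\dd y+C\tau^2
\le\int_U|y-x|^p\dd y-\frac{c\tau}2+C\tau^2.
\]
With \(\tau\) a small constant, \(\eta\)-minimality gives \(s+\eta\gtrsim1\).
We decrease \(\eta_0\) and increase \(R\) to obtain (iii).
\end{proof}

\subsection{Configurations with a common patch}
In this subsection, \(X,X'\subset\Omega\) are both \(\eta\)-minimal, with
\(\eta\le\eta_0\) and cell masses \(m,m'\in[\frac12,1]\). Primes mark the objects
attached to \(X'\). For common points \(x\ne z\) of the two configurations, define
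\[
u_x:=w_x'-w_x,\qquad f(x,z):=|A_x\cap A_z'|,\qquad f(x,x):=0.
\]
Thus \(f(x,z)\) is the mass that \(x\) hands over to \(z\). It vanishes unless
\(|x-z|\le2R\).

\begin{lemma}[Exchange of mass]\label{lem:exchange}
We have \(f(x,z)\lesssim(u_x-u_z)_+\).
\end{lemma}
\begin{proof}
Assume \(f(x,z)>0\), so that \(s:=|x-z|\in[1/R,2R]\). Put
\[
\psi(y):=|y-x|^p-|y-z|^p,\qquad \alpha:=w_z-w_x,\qquad \alpha':=w_z'-w_x'.
\]
Then \(\psi\le\alpha\) on \(A_x\) and \(\psi\ge\alpha\) on \(A_z\). The same
holds with primes on \(\alpha\) and on the cells. Therefore
\[
A_x\cap A_z'\subset K:=\{y\in B(x,R):\alpha'\le\psi(y)\le\alpha\},
\qquad\alpha-\alpha'=u_x-u_z.
\]
By convexity of \(|\cdot|^p\), the function \(\psi\) is nondecreasing in the
direction \(e:=(z-x)/s\). By Fubini's theorem, it is enough to show that
\(\partial_e\psi\gtrsim1\) on \(K\).

If \(p>1\), then \(\partial_e\psi=(\Gamma(y-x)-\Gamma(y-z))\cdot e\) is positive
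and continuous in \((y-x,z-x)\), and compactness gives the bound. If \(p=1\),
write \(r=|y-x|\) and \(r'=|y-z|\). The cosine rule and Heron's formula give
\[
\partial_e\psi=\frac{r+r'}{2srr'}\,(s^2-\psi^2),\qquad
\dist(y,x+\R e)^2=\frac{(r+r')^2-s^2}{4s^2}\,(s^2-\psi^2).
\]
The sets \(A_z\) and \(A_x'\) lie in \(B(x,3R)\) and have measure at least
\(\frac12\). Each therefore contains a point at distance \(\gtrsim1\) from the
line \(x+\R e\), and at such a point \(|\psi|\le s-c\). It follows that
\(\alpha\le s-c\) and \(\alpha'\ge-s+c\). Hence \(|\psi|\le s-c\) on \(K\), and
the first identity completes the proof.
\end{proof}

\begin{proposition}[A patch nearly determines the cell mass]\label{prop:rigid}
If \(X\) and \(X'\) agree in a closed cube of side \(2L\) contained in
\(\Omega\), then
\[
|m-m'|\lesssim e^{-cL}+\sqrt\eta.
\]
\end{proposition}
\begin{proof}
We may assume that the cube is \(P_L\) and that \(L\) is large. Put
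\(\delta:=m-m'\), and for \(0<t\le L\) define
\[
Y_t:=X\cap P_t,\qquad D(t):=\sum_{x,z\in Y_t}f(x,z)^2,\qquad
U(t):=\min_{\alpha\in\R}\sum_{x\in Y_t}(u_x-\alpha)^2.
\]
By Lemma \ref{lem:regular}(iii), a ball of bounded radius contains boundedly
many points. We use this in all applications of the Cauchy--Schwarz inequality
below. It also gives \(D(L)\lesssim L^d\).

For \(x\in Y_{L-2R}\), mass balance reads \(\sum_z(f(x,z)-f(z,x))=\delta\).
Hence every function \(\xi\) on \(Y_L\) supported in \(Y_{L-2R}\) satisfies
\begin{equation}\label{eq:weak}
\sum_{x,z\in Y_L}f(x,z)\bigl(\xi(x)-\xi(z)\bigr)=\delta\sum_{x\in Y_L}\xi(x).
\end{equation}

\smallskip
\noindent\textit{Step 1: a Poincar\'e inequality.} We claim that
\begin{equation}\label{eq:poincare}
U(t)\lesssim D(t+7R)+\eta L^{d+2}\qquad(t\le L-7R).
\end{equation}
Let \(S:=\{T\ne T'\}\) and \(\rho_x:=|S\cap B(x,2R)|\). Then \(\rho_x\) is at
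most the sum of \(f(z,z')\) over \(z,z'\in B(x,3R)\), so
\begin{equation}\label{eq:rho}
\sum_{x\in Y_{t+4R}}\rho_x^2\lesssim D(t+7R).
\end{equation}
The function \(u:=\phi'-\phi\) satisfies \(|\nabla u|\lesssim\mathbf 1_S\)
almost everywhere. Also, \(u\le u_x\) on \(A_x\) and \(u\ge u_x\) on \(A_x'\),
so \(u_x\) lies between the means of \(u\) over these two sets. Fix an even
smooth probability density \(\chi\) supported in \(B(0,1)\), and let
\(\bar u:=\chi*u\). For \(y\in A_x\), the value \(\bar u(y)\) and the two means
are averages of \(u\) against bounded densities on \(B(x,2R)\). The \(L^1\)
Poincar\'e inequality on this ball gives \(|u_x-\bar u(y)|\lesssim\rho_x\).
Consequently, if \(\alpha\) is the mean of \(\bar u\) on \(P_{t+R}\),
\begin{equation}\label{eq:UI}
U(t)\lesssim I^2+D(t+7R),\qquad I:=\|\bar u-\alpha\|_{L^2(P_{t+R})}.
\end{equation}

By Bogovski\u{\i}'s theorem \cite[Theorem III.3.1]{Ga}, every mean-zero
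\(g\in L^2(P)\) on a cube \(P\) is the divergence of some
\(v_0\in H_0^1(P;\R^d)\) with \(\|\nabla v_0\|_2\le C\|g\|_2\). By scaling,
\(C\) does not depend on the size of \(P\). Apply this to \(\bar u-\alpha\) on
\(P_{t+R}\), extend \(v_0\) by zero, and put \(v:=\chi*v_0\). Then \(v\) is
supported in \(P_{t+2R}\), and
\[
\|\nabla v_0\|_2\lesssim I,\qquad\|v_0\|_1\lesssim L^{1+d/2}I,\qquad
I^2=\int\bar u\,\dv v_0=-\int v\cdot\nabla u.
\]
Subtract the identities \eqref{eq:virial} for \(X\) and \(X'\). The forces
contribute at most \(C\sqrt\eta\,\|v_0\|_1\). The two remaining integrands
agree outside \(S\). On \(A_x\), they are bounded by
\(C\|\nabla v_0\|_{L^2(B(x,3R))}\), and they vanish unless \(x\in Y_{t+4R}\).
By \eqref{eq:rho},
\[
I^2\lesssim\sqrt\eta\,L^{1+d/2}I+\sum_{x\in Y_{t+4R}}\rho_x\|\nabla v_0\|_{L^2(B(x,3R))}
\lesssim\bigl(\sqrt\eta\,L^{1+d/2}+D(t+7R)^{1/2}\bigr)I.
\]
Together with \eqref{eq:UI}, this proves \eqref{eq:poincare}.

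\smallskip
\noindent\textit{Step 2: exponential decay.} Let \(H\ge9R\) and \(t+2H\le L\).
Choose a \(1/H\)-Lipschitz function \(\zeta\) with values in \([0,1]\), equal to
\(1\) on \(P_t\) and to \(0\) outside \(P_{t+H}\). Let \(\alpha\) attain
\(U:=U(t+H+2R)\). We apply \eqref{eq:weak} to \(\xi(x)=\zeta(x)(u_x-\alpha)\),
and write
\[
\xi(x)-\xi(z)=\zeta(z)(u_x-u_z)+\bigl(\zeta(x)-\zeta(z)\bigr)(u_x-\alpha).
\]
Lemma \ref{lem:exchange} gives \(f(x,z)(u_x-u_z)\gtrsim f(x,z)^2\) for every
pair. Therefore
\[
D(t)\lesssim H^{-1}D(t+2H)^{1/2}U^{1/2}+|\delta|L^{d/2}U^{1/2}.
\]
By \eqref{eq:poincare} and Young's inequality,
\[
D(t)\le\frac CH\bigl(D(t+2H)+\eta L^{d+2}\bigr)+CH\delta^2L^d,
\]
where \(C\) is independent of \(H\). Fix \(H:=\max\{9R,2C\}\), and iterate
\(\lfloor L/(4H)\rfloor\) times from \(t=L/2\). We obtain
\begin{equation}\label{eq:decay}
D(L/2)^{1/2}\lesssim L^{d/2}\bigl(e^{-cL}+\sqrt\eta\,L+|\delta|\bigr).
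\end{equation}

\smallskip
\noindent\textit{Step 3: the flux.} Apply \eqref{eq:weak} to
\(\xi(x)=(L/4-|x|_\infty)_+\). The cells of \(Y_{L/8}\) cover \(P_{L/8-R}\), so
\(\sum_x\xi(x)\gtrsim L^{d+1}\). Since \(\xi\) is \(1\)-Lipschitz,
\[
|\delta|L^{d+1}\lesssim\sum_{x,z\in Y_{L/2}}f(x,z)\lesssim L^{d/2}D(L/2)^{1/2}.
\]
By \eqref{eq:decay}, we have \(|\delta|L\lesssim e^{-cL}+\sqrt\eta\,L+|\delta|\).
For large \(L\), the last term is absorbed on the left.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Rescale \(Q\) to a cube \(\Omega\) of volume \(N\). The cell masses are \(1\)
and \(1-\delta\), where \(0<\delta\le\frac12\). Choose \(\eta=c\delta^2\le\eta_0\)
and \(L=C\log(1/\delta)\) so that the upper bound in Proposition
\ref{prop:rigid} is smaller than \(\delta\). If \(N<(3L)^d\), the claim follows
from \(\#(X\triangle X')\ge1\).

Otherwise, \(\Omega\) contains at least \(cN/L^d\) disjoint closed cubes of side
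\(2L\). By Lemma \ref{lem:select} and \eqref{eq:scaling}, there are
\(\eta\)-minimal configurations \(\widetilde X,\widetilde X'\) that differ from
\(X,X'\) in at most \(C\varepsilon N/\eta\) points. By Proposition
\ref{prop:rigid}, each of the cubes meets \(\widetilde X\triangle\widetilde X'\).
Hence \(\#(X\triangle X')+\varepsilon N/\eta\gtrsim N/L^d\), as claimed.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Consider a scheme with budget \(k\) and
\(\limsup\kappa(X_N)<(1+\varepsilon)q\). We may assume \(\varepsilon\le1\). Put
\(J:=\lceil Kk(\log k)^d\rceil\), where \(K\ge2\), and let \(M\) be a large
multiple of \(J\). At most \(3kM\) relocations occur between the times \(M\) and
\(2M\). Among the \(J\) equal subintervals of \([M,2M]\), there is thus one, say
\([N,N']\), with
\[
\#(X_N\triangle X_{N'})\le\frac{6kM+M}{J}\le\frac{7kN}J.
\]
Here \(1-N/N'\ge1/(2J)\), and \(\log(2J)\lesssim\log K\log k\). Since
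\(q\le\min\{q_N,q_{N'}\}\), Theorem \ref{thm:two} applies and gives
\[
\frac1{K(\log k)^d}+\varepsilon J^2\gtrsim\frac1{(\log K)^d(\log k)^d}.
\]
For a large constant \(K\), the first term is absorbed on the right. We conclude
that \(\varepsilon\gtrsim k^{-2}(\log k)^{-3d}\).
\end{proof}

\section{Compression with few relocations}\label{sec:upper}

In this section, \(a\) is a sufficiently large integer, and
\[
\delta:=2^{-a},\qquad L:=\delta^{-2},\qquad n:=\delta^{-3},\qquad
g:=L^d/n\in\N,\qquad b:=2^d.
\]
We put \(\omega:=1\) if \(d\ge3\), and \(\omega:=5/3\) if \(d=2\). The
\emph{excess} of a configuration is \(\ex(X):=\kappa(X)^p-q^p\ge0\). Our aim is a
scheme with budget \(O(a^4\delta^{-\omega})\) and eventual excess
\(O(a^4\delta^2)\).

\subsection{Small displacements}
The first lemma allows points to lag behind their ideal positions at a quadratic
cost.

\begin{lemma}[Quadratic cost of a lag]\label{lem:lag}
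Let \(X\subset Q\) have \(N\) points, and let \(X^+\subset Q\) be obtained by
moving each of them by at most \(\tau N^{-1/d}\), where \(\tau\le1\). Then
\(\ex(X^+)\lesssim\ex(X)+\tau^2\).
\end{lemma}
\begin{proof}
Rescale to cell mass \(1\), and let \(X^-\) be obtained by the opposite
displacements. Use the optimal partition of \(X\) for both \(X^+\) and \(X^-\).
When we add the bounds of Lemma \ref{lem:taylor}, the linear terms cancel, and
\[
\cE(X^+)+\cE(X^-)\le2\cE(X)+C\tau^2\bigl(N+\cE(X)\bigr).
\]
Since \(\cE(X^-)\ge Nq^p\), the claim follows from \eqref{eq:scaling}.
\end{proof}

\subsection{A branched flow}
For periodic functions, \(\|\cdot\|_2\) now denotes the root mean square over a
period cell. The \emph{density} of a periodic set is the fraction of a period
cell that it occupies. Matrices carry the operator norm, and \(\mathrm I\) is the
identity matrix.

\begin{lemma}[Sparse compression]\label{lem:flow}
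There is \(c_0=c_0(d)>0\) with the following property. If \(t>0\),
\(0<\theta\le1\) and \(at\theta^{-d}\le c_0\), then there is a diffeomorphism
\(\Phi\) of \(\R^d\) such that \(\Phi-\id\) is \(8L\Z^d\)-periodic and:
\begin{enumerate}
\item[(i)] \(\det\nabla\Phi=e^{-t}\) on \(P_{2L}\);
\item[(ii)] \(\|\nabla\Phi-\mathrm I\|_\infty+L^{-1}\|\Phi-\id\|_\infty\lesssim at\theta^{-d}\);
\item[(iii)] \(\|\nabla\Phi-\mathrm I\|_2\lesssim at\theta^{-(d+1)/2}\);
\item[(iv)] the set \(\{y:|\Phi(y)-y|>\delta\}\) has density \(\lesssim a\theta^{d-1}\).
\end{enumerate}
\end{lemma}
\begin{proof}
Let \(\beta\ge0\) be a smooth \(1\)-periodic function of mean \(1\), supported
within \(\theta/8\) of \(\frac12+\Z\), with \(\beta\lesssim\theta^{-1}\) and
\(|\beta'|\lesssim\theta^{-2}\). The function \(B(s):=\int_0^s(\beta-1)\) is
periodic, and \(|B|\le1\). Put \(\rho(y):=\prod_i\beta(y_i)\), and define two
\(\Z^d\)-periodic vector fields by their components:
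\[
V_j^0(y):=B(y_j)\prod_{i<j}\beta(y_i),\qquad
V_j^1(y):=\Bigl(B(y_j)-\tfrac12B(2y_j)\Bigr)\prod_{i<j}\beta(y_i)\prod_{i>j}\beta(2y_i).
\]
Their divergences telescope:
\[
\dv V^0=\rho-1,\qquad\dv V^1(y)=\rho(y)-\rho(2y).
\]
Both fields are \(O(\theta^{1-d})\), and their gradients are \(O(\theta^{-d})\).
In a period cell, the support of \(V^1\) lies within \(C\theta\) of boundedly
many axis-parallel lines, so it has density \(O(\theta^{d-1})\). The gradient of
\(V_j^0\) is \(O(\theta^{-j})\) and is supported on a set of density
\(O(\theta^{j-1})\). Hence
\(\|\nabla V^0\|_2+\|\nabla V^1\|_2\lesssim\theta^{-(d+1)/2}\).

Let \(h_i:=2^i\delta\), so that \(h_{3a+3}=8L\), and set
\begin{equation}\label{eq:V}
V(y):=t\delta\,V^0(y/\delta)+t\sum_{i=1}^{3a+3}h_i\,V^1(y/h_i).
\end{equation}
A second telescoping gives \(\dv V(y)=t\rho(y/(8L))-t\), which equals \(-t\) on
\(P_{3L}\). Moreover,
\[
\|V\|_\infty\lesssim t\theta^{1-d}L,\qquad
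\|\nabla V\|_\infty\lesssim at\theta^{-d},\qquad
\|\nabla V\|_2\lesssim at\theta^{-(d+1)/2}.
\]
Let \(\Phi^\tau\) be the flow of \(V\), and put \(\Phi:=\Phi^1\). Gr\"onwall's
inequality gives (ii). For small \(c_0\), trajectories starting in \(P_{2L}\)
stay in \(P_{3L}\) up to time \(1\), so Liouville's formula gives (i). We have
\(\|\nabla\Phi(y)-\mathrm I\|\lesssim\int_0^1\|\nabla V(\Phi^\tau y)\|\dd\tau\),
and the Jacobians of the maps \(\Phi^\tau\) are comparable to \(1\). This gives
(iii).

For small \(c_0\), the first term of \eqref{eq:V} has norm at most
\(\theta\delta\). A trajectory that starts farther than \(\theta\delta\) from the
supports of all the other terms cannot reach them by time \(1\). It therefore
moves by at most \(\theta\delta\le\delta\). Since \(\delta\le h_i\), the
\(\theta\delta\)-neighbourhood of each of these \(3a+3\) supports has density
\(O(\theta^{d-1})\). This proves (iv).
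\end{proof}

\subsection{Growth inside one cube}
We next let the number of points in one cube grow by the factor \(b\), in
batches of \(g\) points.

\begin{proposition}[A finite random scheme]\label{prop:finite}
There are jointly defined random configurations \(Y_s\subset Q\),
\(n\le s\le bn\), with \(\#Y_s=gs\), such that
\[
\E\ex(Y_s)\lesssim a^4\delta^2,\qquad
\E\sum_{s=n}^{bn-1}\#(Y_s\triangle Y_{s+1})\lesssim a^4\delta^{-\omega}L^d.
\]
\end{proposition}
\begin{proof}
Split the range of \(s\) into \(O(1/\delta)\) blocks of the form \(s=s_0+r\),
\(0\le r<\delta n=2^{2a}\), discarding any indices beyond \(bn\). Passing from
one block to the next changes \(O(L^d)\) points at most, which is within the
asserted bound. We therefore treat a single block. Rescale \(Q\) to the cube
\(P\) of volume \(gs_0\) centred at the origin. Then \(P\subset P_L\) and
\(|P|\ge L^d\).

\smallskip
\noindent\textit{Step 1: a random template.} By the definition of \(q\), some
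optimal configuration \(X_*\) has \(\ex(X_*)\le\delta^2\). Rescale it to cell
mass \(1\), and extend it periodically to \(\R^d\), together with its partition.
Apply a uniform random translation from the period cell, and then an independent
uniform random rotation. We obtain a point process \(\Xi\) of intensity \(1\),
whose cells satisfy \(A_x\subset B(x,R)\) by Lemma \ref{lem:regular}. For Borel
\(\Psi\ge0\),
\begin{equation}\label{eq:campbell}
\E\sum_{x\in\Xi}\int_{A_x}\Psi(x,y-x)\dd y=\iint\Psi(x,z)\dd x\dd\sigma(z),
\end{equation}
where \(\sigma\) is a rotation-invariant probability measure on \(B(0,R)\) with
\(\int|z|^p\dd\sigma=\kappa(X_*)^p\).

\smallskip
\noindent\textit{Step 2: the deformations.} For \(r\ge1\), let \(2^j\) be the
largest power of \(2\) dividing \(r\), and put \(r^-:=r-2^j\). With a large
constant \(K\), define
\[
t_r:=\log\frac{s_0+r}{s_0+r^-},\qquad
\theta_r:=\max\bigl\{(t_r/\delta)^{2/(d+1)},\ (Ka^2t_r)^{1/d}\bigr\}.
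\]
We have \(t_r\le2^j/n\), and each \(j<2a\) occurs for at most \(\delta n2^{-j}\)
values of \(r\). Thus
\begin{equation}\label{eq:t}
\delta^3\lesssim t_r\le\delta,\qquad\sum_rt_r\le2a\delta.
\end{equation}
For large \(a\), Lemma \ref{lem:flow} applies to \((t_r,\theta_r)\) and gives a
map \(\Phi_r\). The bound in (ii) is \(O(1/(Ka))\), and the bound in (iii) is
\(O(a\delta)\). Define
\[
G_0:=\id,\qquad G_r:=\Phi_r\circ G_{r^-}.
\]
Each \(G_r\) is a composition of at most \(2a\) such maps. We fix \(K\) so large
that \(\|\nabla G_r-\mathrm I\|_\infty\le\frac14\) and
\(\|G_r-\id\|_\infty\le L/2\) for all \(r\). Then
\(G_r^{-1}(P)\subset P_{3L/2}\), and all intermediate images of \(P_{3L/2}\) lie
in \(P_{2L}\). The chain rule and a change of variables give
\(\|\nabla G_r-\nabla G_{r^-}\|_2\lesssim a\delta\). Hence
\begin{equation}\label{eq:G}
\det\nabla G_r=m_r:=\frac{s_0}{s_0+r}\in[1-\delta,1]\quad\text{on }P_{3L/2},\qquad
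\|\nabla G_r-\mathrm I\|_2\lesssim a^2\delta.
\end{equation}

\smallskip
\noindent\textit{Step 3: the configurations.} Let \(P^-\) consist of the points
of \(P\) at distance at least \(2R+3\) from \(\partial P\). Call \(x\in\Xi\)
\emph{kept at time \(r\)} if \(G_r(x)\in P^-\). For such \(x\), the set
\(G_r(A_x)\subset B(G_r(x),2R)\) lies in \(P\) and has measure \(m_r\). The part
of \(P\) outside these sets contains all points within distance \(2\) of
\(\partial P\), and it lies within distance \(4R+3\) of \(\partial P\) up to a
null set. Its measure is a multiple of \(m_r\), because \(|P|=g(s_0+r)m_r\).
Lemma \ref{lem:layer} partitions it into \(O(L^{d-1})\) sets of measure \(m_r\),
each within bounded distance of an assigned point of \(P\). These \emph{layer
points}, together with the points \(G_r(x)\) for kept \(x\), form a
configuration \(Y_r^*\) of size \(g(s_0+r)\).

To save relocations, we ignore small moves. Put \(\widehat G_0:=\id\) and
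\[
\widehat G_r(x):=
\begin{cases}
\widehat G_{r^-}(x)&\text{if }|G_r(x)-G_{r^-}(x)|\le\delta,\\
G_r(x)&\text{otherwise.}
\end{cases}
\]
Then \(|\widehat G_r-G_r|\le2a\delta\). We obtain \(Y_{s_0+r}\subset P\) from
\(Y_r^*\) by replacing \(G_r(x)\) with \(\widehat G_r(x)\) for every kept \(x\).

\smallskip
\noindent\textit{Step 4: the excess.} Write \(G=G_r\) and \(m=m_r\). By
\eqref{eq:campbell} and Jensen's inequality along segments, the expected cost of
the kept cells in \(Y_r^*\) is
\begin{equation}\label{eq:elastic}
m\iint_{x\in G^{-1}(P^-)}|G(x+z)-G(x)|^p\dd x\dd\sigma(z)
\le m\iint_{x\in G^{-1}(P)}|\nabla G(x)z|^p\dd x\dd\sigma(z).
\end{equation}
On \(G^{-1}(P)\), write \(\nabla G=m^{1/d}(\mathrm I+E)\). Then
\(\|E\|\le\frac12\) and \(\det(\mathrm I+E)=1\), so \(|\tr E|\lesssim\|E\|^2\).
Taylor's formula and rotation invariance give
\[
\int|(\mathrm I+E)z|^p\dd\sigma(z)
\le\kappa(X_*)^p\Bigl(1+\frac pd\tr E+C\|E\|^2\Bigr)
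\le\kappa(X_*)^p\bigl(1+C\|E\|^2\bigr).
\]
We have \(|G^{-1}(P)|=|P|/m\) and
\(\|E\|\lesssim\|\nabla G-\mathrm I\|+\delta\). By \eqref{eq:G}, the right-hand
side of \eqref{eq:elastic} is therefore at most
\(|P|m^{p/d}(q^p+Ca^4\delta^2)\). The layer costs
\(O(L^{d-1})=O(\delta^2|P|)\). From \eqref{eq:scaling}, we get
\(\E\ex(Y_r^*)\lesssim a^4\delta^2\). Lemma \ref{lem:lag} gives the same bound for
\(Y_{s_0+r}\).

\smallskip
\noindent\textit{Step 5: the relocations.} A point of
\(Y_{s_0+r}\triangle Y_{s_0+r^-}\) is a layer point, or it comes from some
\(x\in\Xi\cap P_{3L/2}\) such that
\[
|G_r(x)-G_{r^-}(x)|>\delta\qquad\text{or}\qquad
\dist(G_r(x),\partial P^-)\le\delta.
\]
Since \(\Xi\) has intensity \(1\), Lemma \ref{lem:flow}(iv) and \eqref{eq:G} yield
\[
\E\,\#(Y_{s_0+r}\triangle Y_{s_0+r^-})\lesssim\bigl(a\theta_r^{d-1}+\delta^2\bigr)L^d.
\]
By \eqref{eq:t}, we have \(\delta^2\lesssim t_r/\delta\) and
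\(t_r^{-1/d}\lesssim\delta^{-3/d}\le\delta^{-\omega}\). Furthermore,
\[
(t_r/\delta)^{2(d-1)/(d+1)}\le t_r/\delta\quad(d\ge3),\qquad
(t_r/\delta)^{2/3}\lesssim t_r\delta^{-5/3}\quad(d=2).
\]
Hence \(\theta_r^{d-1}\lesssim a^2t_r\delta^{-\omega}\), and the expectation is
\(O(a^3t_r\delta^{-\omega}L^d)\).

Consider the tree in which the parent of \(r\) is \(r^-\). The subtree rooted at
\(r\) is the interval \([r,r+2^j)\). Each edge therefore lies on at most two of
the paths joining consecutive integers. By the triangle inequality and
\eqref{eq:t}, the expected number of changes in the block is
\(O(a^4\delta^{1-\omega}L^d)\). Summing over the \(O(1/\delta)\) blocks completes
the proof.
\end{proof}

\subsection{Proof of the upper bound}
We run copies of the finite scheme in all dyadic cubes of one level, and deliver
the batches in the order of the digital sequence of \cite{Gw}. The following
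statement is \cite[Proposition 2.9]{Gw}, with the counts computed in
\cite[Lemma 2.2]{Gw} and its proof.

\begin{lemma}[Gw\'o\'zd\'z's rectangles]\label{lem:rect}
The dyadic cubes of side \(2^{-\ell}\) can be enumerated as \(C_j\),
\(0\le j<b^\ell\), so that the following holds. For an integer \(M>b^{\ell+2}\),
let \(M_j:=\#\{0\le i<M:i\equiv j\bmod b^\ell\}\). Then \(Q\) is partitioned, up
to a null set, into axis-parallel rectangles \(\widetilde C_j\) of volume
\(M_j/M\), whose coordinate endpoints differ from those of \(C_j\) by
\(O(2^{\ell(d-1)}/M)\).
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Take independent copies \((Y_s^j)_s\), \(j\ge0\), of the family from Proposition
\ref{prop:finite}. By the strong law of large numbers, we may fix a realisation
in which the Ces\`aro means in \(j\) of the finitely many bounded variables
\(\ex(Y_s^j)\) and \(\#(Y_s^j\triangle Y_{s+1}^j)\) converge to their
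expectations. The parameter \(a\) stays fixed while \(\ell\to\infty\).

For \(nb^\ell\le M\le nb^{\ell+1}\), let \(Z_{\ell,M}\) be the configuration of
\(gM\) points formed by a scaled copy of \(Y_{M_j}^j\) in each \(C_j\). Let
\(Z^*_{\ell,M}\) be formed by the corresponding affine copies in the rectangles
\(\widetilde C_j\). The sides of these rectangles are \(2^{-\ell}(1+O(1/n))\),
and \(M_j=Mb^{-\ell}(1+O(1/n))\). Transporting within each rectangle gives
\[
\kappa(Z^*_{\ell,M})^p\le\Bigl(1+\frac Cn\Bigr)\,b^{-\ell}\sum_{j<b^\ell}\kappa(Y_{M_j}^j)^p.
\]
The count \(M_j\) is constant on an initial interval of indices and on its
complement. Ces\`aro convergence therefore gives
\(\ex(Z^*_{\ell,M})\lesssim a^4\delta^2\) for all large \(\ell\), uniformly in
\(M\). Corresponding points of \(Z_{\ell,M}\) and \(Z^*_{\ell,M}\) are at
distance at most
\[
C2^{-\ell}/n\lesssim(L/n)(gM)^{-1/d}=\delta\,(gM)^{-1/d}.
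\]
By Lemma \ref{lem:lag}, we also have \(\ex(Z_{\ell,M})\lesssim a^4\delta^2\).

We now define the scheme. For \(N<gn\), choose \(X_N\) arbitrarily. Otherwise,
write \(N=gM+i\) with \(0\le i<g\) and \(nb^\ell\le M<nb^{\ell+1}\). Let \(z\) be
the centre of the cube \(C_j\) with \(j\equiv M\bmod b^\ell\), and let \(X_N\)
consist of \(Z_{\ell,M}\) and \(i\) copies of \(z\).

Let \(Z'\) consist of \(Z_{\ell,M}\) and \(g\) copies of \(z\). It differs from
\(Z_{\ell,M+1}\) by moving at most \(gbn\) points within \(C_j\), so
\[
W_p(\mu_{Z'},\mu_{Z_{\ell,M+1}})\lesssim2^{-\ell}(gbn/N)^{1/p}=o(N^{-1/d}).
\]
The measure \(\mu_{X_N}\) is a convex combination of \(\mu_{Z_{\ell,M}}\) and
\(\mu_{Z'}\). Since \(W_p^p(\cdot,\lambda_d)\) is convex, we conclude that
\[
\limsup_{N\to\infty}\ex(X_N)\lesssim a^4\delta^2.
\]

For large \(\ell\), the changes between successive states \(Y_s^j\) during level
\(\ell\) account for \(O(a^4\delta^{-\omega}L^db^\ell)\) relocations. The
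temporary copies of centres and the passage to the next level add
\(O(L^db^\ell)\). Throughout level \(\ell\), we have \(N\ge L^db^\ell\). Summing
the geometric series over the levels, we see that the scheme has budget
\(Ca^4\delta^{-\omega}\).

Given a large \(k\), choose the largest \(a\) with \(Ca^42^{\omega a}\le k\).
Then \(a\simeq\log k\) and \(\delta^\omega\lesssim a^4/k\), so
\[
\gamma(k)\lesssim a^4\delta^2\lesssim k^{-2/\omega}(\log k)^{12}.
\]
For bounded \(k\ge2\), the estimate follows from \(\gamma(k)\le\gamma(0)<\infty\).
\end{proof}

\appendix
\section{The boundary layer}

The following argument is adapted from \cite{GiL}.

\begin{lemma}[Equal-mass partition of a layer]\label{lem:layer}
Let \(P\) be a cube of side at least \(2\), let \(m\in[\frac12,1]\), and let
\(D\ge2\). Suppose that a Borel set \(U\subset P\) contains all points of \(P\)
within distance \(2\) of \(\partial P\), lies within distance \(D\) of
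\(\partial P\), and satisfies \(|U|\in m\N\). Then \(U\) can be partitioned, up
to a null set, into sets of measure \(m\), each contained in a ball of radius
\(O(D)\) centred in \(P\).
\end{lemma}
\begin{proof}
Divide \(P\) into congruent cubes of side between \(1\) and \(2\). Those that
touch \(\partial P\) lie in \(U\). Since \(d\ge2\), they form a connected graph
under face adjacency. Assign each point of \(U\) to a nearest such cube \(v\),
breaking ties by a fixed rule. This gives sets \(U_v\) of measure at least \(1\)
and diameter \(O(D)\).

Fix a rooted spanning tree of the graph, and process its vertices from the leaves
to the root. At \(v\), pool \(U_v\) with the sets received from the children of
\(v\). Pass to the parent a subset of \(U_v\) of measure less than \(m\), chosen
so that the measure of the rest of the pool is a multiple of \(m\). Cut this rest
into sets of measure \(m\), and assign them to the centre of \(v\). The pool only
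contains points of \(U_v\) and of the sets \(U_{v'}\) for children \(v'\), so it
lies within \(O(D)\) of that centre. No remainder occurs at the root, because
\(|U|\in m\N\).
\end{proof}

\noindent The number of sets assigned to each centre is a Borel function of the
volumes \(|U_v|\). The random configurations in Proposition \ref{prop:finite} are
therefore measurable.

\end{document}
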